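# The Communication Cost of Dependence in Distributed Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits a local machine must transmit so that one-shot distributed kernel regression on a strong mixing sequence attains the optimal learning rate for i.i.d. samples. Let $N=mn$ samples with mixing time $\tau$ be stored on $m$ machines, let $s$ be the capacity index, and write $d_N=N^{s/(1+s)}$ and $d_n=n^{s/(1+s)}$. We consider targets in the reproducing kernel Hilbert space, exogenous noise and $\tau\le\min\{n,d_N\}$. Up to logarithmic factors, the worst-case cost is $d_N$ bits per machine when $m\tau\lesssim d_N$, and it jumps to $d_N\min\{\tau,d_n+\sqrt\tau\}$ bits beyond this boundary. The upper bound is attained by calibrating an average of local summaries with synthetic probes. The lower bound holds for all one-shot schemes. Dependence that is harmless for batch learning can thus be polynomially expensive for distributed learning.

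**Index Terms.** Distributed learning, strong mixing sequences, kernel ridge regression, communication complexity, minimax rate.

## I. Introduction

Time series are often stored in pieces, either because one record is too long for one machine or because several organizations each own a record. Learning from such data involves three requirements.

- *Accuracy:* the estimator should be as good as one computed from the pooled data.
- *Short messages:* each local machine should report once, and briefly.
- *Dependence:* both properties should survive when neighboring samples are strongly related.

Distributed kernel ridge regression (DKRR) averages local estimators. For i.i.d. samples it meets the first two requirements as long as there are not too many machines [2]–[4]. Sun and Lin [1] extended this conclusion to strong mixing sequences, under a much stronger restriction on the number of machines. They attributed the degradation to dependence.

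This leaves a basic question. Is dependence an obstacle to distributed learning itself, or only to one algorithm or one proof? We show that the obstacle is intrinsic, and we determine its size.

### A. Challenges for analysis

For the upper bound, a slowly mixing local sequence explores only a small part of the input space. Local estimators then share a bias that averaging does not remove. The bias depends on the unknown law of the process, so it must be learned from the messages.

For the lower bound, the usual device of copying samples does not suffice, because it harms the batch estimator as well. We need sequences that are as informative as i.i.d. samples when pooled, but whose information cannot be compressed locally. We also need all machines to follow the same law, so that dependence is the only source of difficulty.

### B. Related work

Let $r$ and $s$ be the usual regularity and capacity indices. For i.i.d. samples, DKRR is optimal for $m\lesssim N^{(2r+s-1)/(2r+s)}$, up to logarithms [4]. Further rounds of communication relax restrictions of this kind [5]. For strong mixing samples, [1] obtains almost optimal rates when $2r+s\ge2$ and $m\le N^{(2r+s-2)/(4r+2s)}$. At $r=1/2$, the case studied here, this allows only $s=1$ and $m=1$.

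Minimax rates under bit constraints are known for white noise and for i.i.d. models with a fixed, known input distribution [6]–[8]. There, about $d_N$ bits per machine suffice for the pooled rate. Arjevani and Shamir [9] proved a quadratic bit lower bound for one-round optimization of adversarially chosen quadratics. As in their argument, our sender does not know which linear combination of its matrix the receiver needs. For batch regression with well specified noise, it is known that the mixing time need not enter the leading term of the risk [10], [11].

We borrow several ideas. Removing bias by applying an estimator to simulated data is the principle of indirect inference [12]. Our coordinates are random features [13], analyzed as in [14]. Our concentration lemma combines the trace method of [15] with blocking as in [16] and the covariance inequality [17] used in [1]. Fisher information bounds for quantized data were developed in [18] and are used with van Trees' method [19]. Our hard example resembles a panel with correlated fixed effects [20].

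### C. Contributions

- *Methodology:* We introduce a calibration step for DKRR. Each machine also reports how its estimator responds to a few synthetic targets, and the global machine inverts the average response. About $\tau$ probes per machine suffice, for any number of machines.
- *Theory:* We prove upper and lower bounds on the message length that match up to logarithms. They reveal four regimes and a discontinuous transition. To our knowledge, this is the first characterization of the communication cost of distributed regression in terms of the mixing time.
- *Algebraic mixing:* For $s<1$, a polynomial increase in communication is unavoidable in every fixed algebraic mixing class, however large its exponent.

Section II describes the algorithm and Section III states the results. Section IV develops the tools, and Section V proves the theorems.

## II. Calibrated DKRR for Strong Mixing Sequences

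### A. Strong mixing sequences and one-shot schemes

For $\sigma$-fields $\mathcal J,\mathcal K$, put
$$\alpha(\mathcal J,\mathcal K)=\sup_{E\in\mathcal J,\,F\in\mathcal K}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|.$$

**Definition 1.** The mixing coefficients of $x_1,\dots,x_N$ are
$$\alpha_j=\sup_i\alpha\big(\sigma(x_1,\dots,x_i),\sigma(x_{i+j},\dots,x_N)\big).$$
The sequence has *mixing time at most* $\tau\ge1$ if $\alpha_j\le e^{-j/\tau}$ for all $j\ge1$.

The samples $(x_i,y_i)_{i=1}^N$ are divided into consecutive blocks $D_1,\dots,D_m$ of size $n=N/m$. This covers both storage patterns of [1]: one long sequence cut into pieces, and $m$ independent sequences written one after another.

**Definition 2.** A *$b$-bit scheme*, $b\ge1$, uses a public random seed independent of the data. Machine $k$ sends $M_k\in\{0,1\}^b$, a function of $D_k$ and the seed. The global machine computes a function $\hat f$ from the messages and the seed.

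A scheme may depend on the kernel and on the constants in the assumptions below, but not on the distribution.

### B. The algorithm

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. The seed provides independent centered Gaussian processes $\zeta_1,\dots,\zeta_t$ with covariance $K$. Define
$$\phi^\circ(x)=t^{-1/2}(\zeta_j(x))_{j\le t},\qquad \phi(x)=\phi^\circ(x)\mathbf 1\{\|\phi^\circ(x)\|^2\le2\}.$$
The seed also provides independent *probes* $z_{k,l}\sim N(0,I_t)$ for $k\le m$ and $l\le q$.

Let $\Phi_k$ be the $n\times t$ feature matrix of $D_k$ and $\mathbf y_k$ its output vector. For $0<\lambda\le\mu$, put
$$A_k=\Phi_k^\top\Phi_k/n,\qquad R_k=(A_k+\mu I)^{-1}.$$
Machine $k$ forms a vector $v_k$ and a matrix $T_k=H_k+Q_k$ in one of three ways.

| Version | $v_k$ | $T_k$ | $H_k$ |
|---|---|---|---|
| averaging ($\mu=\lambda$) | $R_k\Phi_k^\top\mathbf y_k/n$ | $I$ | $I$ |
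| calibrated | $R_k\Phi_k^\top\mathbf y_k/n$ | $(A_k+\lambda I)R_k$ | $0$ |
| deflated | $\Phi_k^\top\mathbf y_k/n$ | $A_k+\lambda I$ | $\lambda I$ plus the best rank-$2h$ approximation of $A_k$ |

It sends $v_k$ and the vectors $Q_kz_{k,l}$. In the deflated version it also sends the $2h$ leading eigenpairs of $A_k$. Each number is rounded to $O(\ln N)$ bits.

A bar denotes an average over $k$, and $T=\bar T$. The global machine computes
$$\hat T=\bar H+\Big(\sum_{k,l}Q_kz_{k,l}z_{k,l}^\top\Big)\Big(\sum_{k,l}z_{k,l}z_{k,l}^\top\Big)^{-1},\qquad \hat w=\hat T^{-1}\bar v. \tag{1}$$
It returns $\langle\hat w,\phi(\cdot)\rangle$ clipped to $[-1,1]$, or zero if an inverse does not exist. The averaging version uses no probes and has $\hat T=I$.

In the calibrated version,
$$T_kz=(\lambda/\mu)z+(1-\lambda/\mu)R_kA_kz.$$
Here $R_kA_kz$ is the local ridge estimator for the noiseless synthetic outputs $\Phi_kz$. Thus (1) learns the average local smoothing by least squares and then undoes it.

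## III. Main Results

### A. Setup and assumptions

*Assumption 1.* All inputs have the same marginal distribution $\rho_X$.

*Assumption 2.* The input sequence has mixing time at most $\tau$.

*Assumption 3.* We have $y_i=f_\rho(x_i)+\varepsilon_i$. Conditionally on all inputs, $\varepsilon\in\mathbb R^N$ has mean zero and covariance at most $I$.

Let $L_K$ be the integral operator of $K$ and $\rho_X$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$.

*Assumption 4.* For some $s\in(0,1]$ and $C_0\ge2$,
$$\mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le C_0\lambda^{-s}\qquad\text{for all }\lambda>0.$$

*Assumption 5.* $\|f_\rho\|_K\le1$.

The *risk* is $E\|\hat f-f_\rho\|_\rho^2$. Its optimal order for pooled i.i.d. samples is $N^{-1/(1+s)}=d_N/N$. Throughout, $N\ge3$ and
$$1\le\tau\le\min\{n,d_N\}.$$
Constants $C$ depend only on $s$ and $C_0$ unless stated otherwise.

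The restriction $\tau\lesssim d_N$ is necessary even for batch learning. Indeed, if inputs are repeated in runs of length about $\tau$, an atom of mass of order $\tau/N$ is missed with constant probability.

### B. Optimal learning rates

**Theorem 1.** *Under Assumptions 1–5, with the parameters of Section IV-A, the following hold for every $m$.*

*(i) The averaging version uses at most $Cd_N\ln N$ bits per machine and has risk at most*
$$C\big(N^{-1/(1+s)}+\tau n^{-1}\ln^2N\big).$$

*(ii) There is a scheme, calibrated or averaging, with at most $C\tau d_N\ln^3N$ bits per machine and risk at most*
$$C\big(N^{-1/(1+s)}+\tau N^{-1}\ln^4N\big). \tag{2}$$

*(iii) The deflated version uses at most $C(d_n+\sqrt\tau)d_N\ln^2N$ bits per machine and also satisfies (2).*

For $\tau\le d_N/\ln^4N$, the bound (2) is the i.i.d. rate with no logarithmic loss.

### C. Optimal communication cost

**Theorem 2.** *Let $K(x,x')=\langle x,x'\rangle$ on the unit ball of $\ell^2$, and let $\Gamma\ge2$. Suppose that a $b$-bit scheme has risk at most $\Gamma N^{-1/(1+s)}$ for every distribution satisfying Assumptions 1–5. Then $b\ge\Gamma^{-C}d_N$. If $m\tau\ge\Gamma^Cd_N$, then*
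$$b\ge\frac{d_N\min\{\tau,\ d_n+\sqrt\tau\}}{\Gamma^C\ln N}. \tag{3}$$

In the examples proving (3), the local data sets are independent and identically distributed, and the noise is i.i.d. Gaussian. The only departure from i.i.d. sampling is that nearby inputs are dependent.

**Corollary 1.** *Let $\beta_0=s/(1+s)$, $m=N^{\beta_1+o(1)}$ and $\tau=N^{\beta_2+o(1)}$. The least $\beta$ such that $N^{\beta+o(1)}$ bits per machine give risk $N^{-1/(1+s)+o(1)}$ for all kernels and all distributions satisfying Assumptions 1–5 is*
$$\beta=\begin{cases}\beta_0,&\beta_1+\beta_2\le\beta_0,\\[2pt] \beta_0+\min\big\{\beta_2,\max\{(1-\beta_1)\beta_0,\ \beta_2/2\}\big\},&\beta_1+\beta_2>\beta_0.\end{cases}$$

The four regimes are as follows.

| Regime | Bits per machine |
|---|---|
| $m\tau\lesssim d_N$ | $d_N$ |
| $m\tau\gg d_N$, $\ \tau\le d_n$ | $\tau\,d_N$ |
| $m\tau\gg d_N$, $\ d_n\le\tau\le d_n^2$ | $d_n\,d_N$ |
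| $m\tau\gg d_N$, $\ \tau\ge d_n^2$ | $\sqrt\tau\,d_N$ |

One local estimator occupies about $d_N$ bits. In the second regime, therefore, each machine must send the equivalent of $\tau$ estimators. For example, take $s=1$ and $m=\sqrt N$. Raising $\tau$ from $1$ to $N^{1/4}$ leaves the pooled rate unchanged, but raises the cost from $N^{1/2}$ to $N^{3/4}$ bits.

The effect also occurs when the mixing profile does not change with $N$.

**Corollary 2.** *Replace Assumption 2 in Theorem 2 by $\alpha_j\le2j^{-\gamma_1}$, where $\gamma_1>0$. There is $C=C(s,\gamma_1)$ such that, if $m\ge\Gamma^Cd_N$, then*
$$b\ge\frac{d_N}{\Gamma^C\ln N}\min\Big\{N^{\frac{1-s}{(1+s)\gamma_1}},\ n^{\frac1{2+\gamma_1}},\ d_n\Big\}.$$

The proof of Theorem 1 uses mixing only through (4) below. For large $\gamma_1$, it therefore applies to this class with $\tau=N^{30/\gamma_1}$. For fixed $s<1$ and $\beta_0<\beta_1<1$, the extra cost of algebraic mixing is thus $N^{\Theta(1/\gamma_1)}$. We do not determine the constant in this exponent.

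The scope of these results differs from that of [1] in two ways. We treat only $r=1/2$. Also, Assumption 3 allows unbounded and serially correlated noise, but excludes feedback from the noise to later inputs, as in autoregression. The lower bound is a worst case over kernels, and particular kernels may need fewer bits.

## IV. Tools for the Analysis

Our starting point is the following inequality [17, Lemma 2.2].

**Lemma 1.** *For bounded random elements $\xi,\eta$ of a separable Hilbert space,*
$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le15\,\alpha(\sigma(\xi),\sigma(\eta))\,\|\xi\|_\infty\|\eta\|_\infty.$$

Lemmas 2–5 below are proved in the Appendix.

### A. Operator estimates for strong mixing sequences

Put $j_0=\lceil30\tau\ln N\rceil$, so that
$$\alpha_{j_0}\le N^{-30}. \tag{4}$$

**Lemma 2.** *Let $X_1,\dots,X_{n'}$, $n'\le N$, be random symmetric matrices of order at most $N$, with $0\preceq X_i\preceq LI$ and $EX_i\preceq I$, where $L\ge1$. Suppose their mixing coefficient at lag $j$ is at most $N^{-30}$, and $n'\ge10^4jL\ln N$. Then, with probability at least $1-N^{-8}$,*
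$$\Big\|\frac1{n'}\sum_i(X_i-EX_i)\Big\|\le\frac18.$$

Write $\Sigma=\int\phi\phi^\top d\rho_X$, $\Sigma_u=\Sigma+uI$ and $\|w\|_S^2=w^\top Sw$.

**Lemma 3.** *Let $t\ge4$. There is a vector $w^*$, depending only on $\zeta_1,\dots,\zeta_t$, $\rho_X$ and $f_\rho$, such that $e=f_\rho-\langle w^*,\phi\rangle$ satisfies*
$$E\|w^*\|^2\le4,\qquad E\|e\|_\rho^2\le Ct^{-1/s}.$$
*For each $h\ge1$, with probability at least $1-e^{-t/8}$, the eigenvalues of $\Sigma$ after the $h$-th sum to at most $C_3h^{1-1/s}$, where $C_3=2(2C_0)^{1/s}$.*

**Lemma 4.** *Let $G_1,\dots,G_m$ be fixed $t\times t$ matrices with $\bar G=0$, $\overline{GG^\top}\preceq2\Lambda I$ and $\|G_k\|\le5\Lambda/\sqrt\lambda$. There is an absolute constant $C_4$ such that, if $mq\ge C_4t(1+\Lambda/\lambda)$, then with probability at least $1-4e^{-t}$,*
$$\Big\|\frac1{mq}\sum_{k,l}G_kz_{k,l}z_{k,l}^\top\Big\|\le\frac{\sqrt\lambda}8,\qquad \frac1{mq}\sum_{k,l}z_{k,l}z_{k,l}^\top\succeq\frac I2.$$

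We now fix the parameters. With $C_1=5\cdot10^6$ and $C_2=33\cdot10^4C_1$, let
$$t=\lceil d_N\rceil,\qquad \mu_0=\frac{C_1\tau\ln^2N}n,\qquad \lambda_0=N^{-\frac1{1+s}}+\frac{C_2\tau\ln^4N}N.$$

- *Averaging:* $\lambda=\mu=N^{-1/(1+s)}+\mu_0$.
- *Calibrated:* $\lambda=\lambda_0$ and $\mu=\Lambda=\mu_0$. This version is used when $\mu_0>\lambda_0$. Otherwise Theorem 1(i) already implies (ii).
- *Deflated:* $\lambda=\lambda_0$, $h=\lceil d_n+\sqrt\tau\ln N\rceil$ and $\Lambda=2(C_3h^{-1/s}+\mu_0/h)$.

In the last two versions, $q=\lceil C_4t(1+\Lambda/\lambda)/m\rceil$.

In the deflated version, define $S=\bar A+\lambda I$. In the other two, define
$$S=\bar R^{-1}-(\mu-\lambda)I,$$
which satisfies
$$T=S\bar R,\qquad T^{-1}=I+(\mu-\lambda)S^{-1}. \tag{5}$$
In all cases $S\succeq\lambda I$. The key fact is that $S$ controls $\Sigma$ down to the pooled level $\lambda$, although each machine controls it only down to $\mu$.

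**Proposition 1.** *Fix the features, and in the deflated version suppose that the eigenvalue bound of Lemma 3 holds. With probability at least $1-N^{-6}$ over the inputs:*

*(a) $\Sigma_\mu\preceq2(A_k+\mu I)$ for all $k$, in the first two versions;*

*(b) $\Sigma_\lambda\preceq2S$, in all versions;*

*(c) $\|Q_k\|\le\Lambda$ for all $k$, in the deflated version.*

**Proof.** Let $\mathcal E_k$ be the event
$$\|\Sigma_\mu^{-1/2}(A_k-\Sigma)\Sigma_\mu^{-1/2}\|\le1/8.$$
It always holds if $\mu\ge16$. Otherwise, apply Lemma 2 to $\Sigma_\mu^{-1/2}\phi(x_i)\phi(x_i)^\top\Sigma_\mu^{-1/2}$ with $L=16/\mu$ and $j=j_0$. Since $\mu\ge\mu_0$, we obtain $\mathbb P(\mathcal E_k)\ge1-N^{-8}$. This proves (a), and also (b) for averaging, where $S^{-1}=\bar R$.

Applied to the pooled sample, the same argument gives
$$\bar A+\lambda I\succeq\tfrac78\Sigma_\lambda. \tag{6}$$
This proves (b) for deflation.

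For the calibrated version, put $F_k=(A_k-\Sigma)R_k(A_k-\Sigma)$. Expanding gives $F_k=R_k^{-1}-2\Sigma_\mu+\Sigma_\mu R_k\Sigma_\mu$. Also $\bar R^{-1}\succeq2\Sigma_\mu-\Sigma_\mu\bar R\Sigma_\mu$. Hence
$$S\succeq\bar A+\lambda I-\bar F. \tag{7}$$

For a fixed vector $w$, the vector $(A_k-\Sigma)w$ is the centered average of the terms $\phi(x_i)\langle\phi(x_i),w\rangle$. Bound their covariances by Cauchy–Schwarz at lags below $j_0$, and by Lemma 1 at the other lags. This yields
$$E(A_k-\Sigma)^2\preceq\frac{4j_0}n\Sigma+60N^{-30}I\preceq\frac\mu8\Sigma_\lambda.$$
Since $R_k\preceq I/\mu$, the matrices $X_k=8\Sigma_\lambda^{-1/2}F_k\Sigma_\lambda^{-1/2}\mathbf 1_{\mathcal E_k}$ satisfy $EX_k\preceq I$. On $\mathcal E_k$ we have $F_k\preceq\Sigma_\mu/56$, so $0\preceq X_k\preceq(\mu/\lambda)I$.

Apply Lemma 2 across machines, with lag $1+\lceil j_0/n\rceil\le33\ln N$ and $L=\mu/\lambda$. Its size condition holds by the choice of $C_2$. On the resulting event and all the $\mathcal E_k$, we get $\bar F\preceq\frac9{64}\Sigma_\lambda$. Together with (6) and (7), this proves (b).

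For (c), we may assume $2h<t$. Let $\Pi$ project onto the orthogonal complement of the $h$ leading eigenvectors of $\Sigma$. Apply the argument for $\mathcal E_k$ to the scalars $\|\Pi\phi(x_i)\|^2/(C_3h^{1-1/s}+\mu_0)$. It gives $\operatorname{Tr}(\Pi A_k)\le h\Lambda$. This trace bounds the sum of the eigenvalues of $A_k$ after the $h$-th, so the $(2h+1)$-th is at most $\Lambda$.

A union bound completes the proof. ∎

### B. Error decomposition

Let $w^\circ=T^{-1}\bar v$ be the estimator obtained without probing or rounding.

**Proposition 2.** *Conditionally on the inputs and the features,*
$$E\|w^\circ-w^*\|_S^2\le3\Big(\lambda\|w^*\|^2+\frac1N\sum_ie(x_i)^2+\frac tN\Big). \tag{8}$$
*In the calibrated and deflated versions, on the event of Proposition 1, the matrices $G_k=\Sigma_\lambda^{1/2}T^{-1}(Q_k-\bar Q)$ satisfy the hypotheses of Lemma 4.*

**Proof.** Let $\mathbf e=(e(x_i))_{i\le N}$. In the first two versions, $\overline{RA}=(S-\lambda I)\bar R$. By (5),
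$$S^{1/2}(w^\circ-w^*)=-\lambda S^{-1/2}w^*+\Psi(\mathbf e+\varepsilon),\qquad \Psi\xi=\frac1NS^{1/2}T^{-1}\sum_kR_k\Phi_k^\top\xi_k.$$
Since $\overline{R^2}\succeq\bar R^2$, we have $\overline{RAR}\preceq\bar R-\mu\bar R^2$. The matrices $S,T,\bar R$ commute, so
$$\Psi\Psi^\top\preceq\frac1NST^{-2}(\bar R-\mu\bar R^2)=\frac1NS^{-1}(S-\lambda I)\preceq\frac IN.$$
In the deflated version, the same decomposition holds with $R_k$ omitted from $\Psi$, and $\Psi\Psi^\top=S^{-1}\bar A/N\preceq I/N$. Assumption 3 now gives (8).

Clearly $\bar G=0$. In the calibrated version, $0\preceq T_k\preceq I$ gives $\overline{(T_k-T)^2}\preceq T-T^2$. By (5) and (b),
$$\overline{GG^\top}\preceq(\mu-\lambda)\Sigma_\lambda^{1/2}S^{-1}\Sigma_\lambda^{1/2}\preceq2\mu I.$$
Next, $T_k-T=(\mu-\lambda)(\bar R-R_k)$ has norm at most one. By (a) and (b), $\|\Sigma_\lambda^{1/2}R_k\|\le\sqrt{2/\mu}$ and $\|\Sigma_\lambda^{1/2}S^{-1}\|\le\sqrt{2/\lambda}$. Therefore (5) gives
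$$\|G_k\|\le2\sqrt{2\mu}+\mu\sqrt{2/\lambda}\le5\mu/\sqrt\lambda.$$

In the deflated version, $T=S$ and $\overline{(Q_k-\bar Q)^2}\preceq\Lambda\bar Q\preceq\Lambda S$. Hence $\overline{GG^\top}\preceq2\Lambda I$ and $\|G_k\|\le\Lambda\sqrt{2/\lambda}$. ∎

### C. Sequences whose information cannot be compressed

In this subsection and in the proofs of the lower bounds, $t$, $h$ and $\Lambda$ are chosen afresh. Let $t,P,h,\ell$ be positive integers with $h\mid P$, and let $p>0$. Put
$$\lambda_t=t^{-1/s},\quad B=\frac{N\lambda_t}t,\quad \Lambda=\min\Big\{\frac pP,P^{-1/s}\Big\},\quad m'=\min\Big\{m,\frac{Np}{h\ell}\Big\}.$$
Assume
$$h\ell\le n,\qquad \ell\le P\le t,\qquad 1\le B\le t,\qquad t\lambda_t\le p\le1,\qquad P\ell\ge Bnp. \tag{9}$$
In particular, $P\Lambda\ge t\lambda_t$ and $\Lambda\ge\lambda_t$.

*Inputs.* Let $\mathrm e_i$ be the standard basis of $\mathbb R^P$. For a *cell* $i\le P$ and $u\in\{\pm1\}^t$, set
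$$x(i,u)=(2p)^{-1/2}\big(\sqrt{P\Lambda}\,\mathrm e_i,\ \sqrt{\lambda_t}\,u\big)\in\mathbb R^{P+t}.$$
This vector has norm at most one. Given $\gamma\in\mathbb R^{P\times t}$, put $c_{ij}=\tanh\gamma_{ij}$, and let $c_i$ be the $i$-th row of $c$. A *visit* to cell $i$ draws independent signs $u_j$ with means $c_{ij}$ and produces $\ell$ copies of $x(i,u)$.

Partition the cells into groups of size $h$. A *segment* consists of $h\ell$ inputs. With probability $1-p$, they are all zero. Otherwise the segment is *active*: it picks a group uniformly, visits each of its cells once, and lists the resulting inputs in uniformly random order. Each machine receives the first $n$ inputs of its own $\lceil n/(h\ell)\rceil\le2n/(h\ell)$ independent segments.

Assumption 1 holds. We have $\alpha_j=0$ for $j\ge h\ell$, and $\alpha_j\le1/4$ always. Thus Assumption 2 holds when $h\ell\le\tau$. The diagonal of $L_K$ consists of $P$ entries $\Lambda/2$ and $t$ entries $\lambda_t/2$. By concavity,
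$$\mathcal N(\lambda)\le P(\Lambda/\lambda)^s+t(\lambda_t/\lambda)^s\le2\lambda^{-s},$$
which is Assumption 4.

*Outputs.* The noise is i.i.d. standard Gaussian. For $\omega\in\mathbb R^P$ and $\eta\in\mathbb R^t$, the target is the linear function with
$$f(x(i,u))=\frac{\omega_i+\langle u-c_i,\eta\rangle}{\sqrt\ell},\qquad \|f\|_K^2=\frac{2p}\ell\Big(\frac{\|\omega-c\eta\|^2}{P\Lambda}+\frac{\|\eta\|^2}{\lambda_t}\Big). \tag{10}$$

*Prior.* For a small absolute constant $\delta\le1/44$, define $\sigma,a>0$ by
$$\sigma^2=\delta\ell\Lambda/p,\qquad ta^2=\delta\ell\lambda_t/p.$$
Then $ta^2\le\sigma^2\le1$. Take all coordinates independent, with $\omega_i\sim N(0,\sigma^2)$, $\gamma_{ij}\sim N(0,1)$, and $\eta_j$ having density $a^{-1}\cos^2(\pi\eta_j/2a)$ on $[-a,a]$.

*Scores.* We differentiate along the directions
$$\partial_j=\frac\partial{\partial\eta_j}-\sigma^{-2}\sum_i\omega_i\frac\partial{\partial\gamma_{ij}},\qquad j\le t.$$
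These move the target and the input law together. The coefficient is chosen so that a machine cannot predict the sign of the main score term of a cell that it visits only once.

The *skeleton* of a machine consists of its active segments, groups and orderings, the noise at zero inputs, and the deviations of the noise from its mean within each visit. Its law is free of the parameters. Given the skeleton, the data are a function of independent pairs $(u_v,Z_v)$, one for each visit $v$, where
$$Z_v=\omega_{i(v)}+\langle g_v,\eta\rangle+\xi_v,\qquad g_v=u_v-c_{i(v)},\qquad \xi_v\sim N(0,1).$$
A sign $u_j$ has probability $e^{\gamma_{ij}u_j}/(2\cosh\gamma_{ij})$. Thus the score of these pairs along $(\partial_j)_{j\le t}$ is
$$\mathbf s=\sum_v\psi_vg_v+\mathbf s',\qquad \psi_v=\xi_v-\frac{\omega_{i(v)}}{\sigma^2},\qquad \mathbf s'_j=\frac{\eta_j}{\sigma^2}\sum_v\xi_v\omega_{i(v)}\big(1-c_{i(v)j}^2\big). \tag{11}$$
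For fixed parameters, let $\mathbf s_k$ be the conditional expectation of machine $k$'s score given $M_k$, its skeleton and the seed. This is the score of its message.

**Lemma 5.** *Let $G$ have independent centered entries, each in an interval of length 2. If $M$ takes at most $2^b$ values, then $E\|E[G\mid M]\|_F^2\le2b\ln2$.*

**Proposition 3.** *Assume (9) and*
$$m'b\lambda_t\ln N\le t^2\Lambda. \tag{12}$$
*Then, averaging also over the prior, $\sum_kE\|\mathbf s_k\|^2\le63\,t/a^2$.*

**Proof.** Fix $\eta,\gamma$, the seed and one machine's skeleton, and keep $\omega$ random. Let $\nu_i$ be the number of visits to cell $i$. Let $G$ have rows $g_v$, and put $W_v=\omega_{i(v)}+\xi_v$. Then $G$ is independent of $(\omega,W)$, and the message $M$ is a function of $(G,W)$.

Write $\psi=\psi'+\psi''$ with $\psi'=E[\psi\mid W]$. Consider a cell with $\nu\ge1$ visits, and let $\bar W$ be the mean of their $W_v$. We have $\psi_v=W_v-(1+\sigma^{-2})\omega_i$. Gaussian conditioning gives
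$$\psi'_v=(W_v-\bar W)-\frac{\nu-1}{1+\nu\sigma^2}\bar W,\qquad \operatorname{Var}(\omega_i\mid W)=\frac{\sigma^2}{1+\nu\sigma^2}.$$
Since $E\nu\bar W^2=1+\nu\sigma^2$ and different cells are independent,
$$E\|\psi'\|^2\le\sum_i\nu_i(\nu_i-1),\qquad \|\operatorname{Cov}(\psi\mid W)\|\le2\sigma^{-2}\max_i\nu_i.$$

We bound the three parts of (11). First, $E\|G^\top\psi'\|^2\le t\sum_i\nu_i(\nu_i-1)$.

Second, $(G,M)$ and $\omega$ are independent given $W$. Hence
$$E[G^\top\psi''\mid M,W,\omega]=E[G\mid M,W]^\top\psi''.$$
By the same independence and Lemma 5, applied given $W$, this vector has second moment at most $3b\sigma^{-2}\max_i\nu_i$.

Third, $E\|\mathbf s'\|^2\le\sigma^{-2}\|\eta\|^2\sum_i\nu_i\le\sum_i\nu_i$.

Conditional Jensen's inequality now gives
$$E\|\mathbf s_k\|^2\le3E\Big[t\sum_i\nu_i(\nu_i-1)+3b\sigma^{-2}\max_i\nu_i+\sum_i\nu_i\Big]. \tag{13}$$

Each $\nu_i$ is binomial with mean at most $2np/(\ell P)\le2$. Its exponential moment gives $E\max_i\nu_i\le4+\ln N$. The maximum is also at most the number of active segments. Thus $mE\max_i\nu_i\le5m'\ln N$.

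Summed over machines, the three terms inside (13) are at most
$$\frac{4tNnp^2}{\ell^2P},\qquad \frac{15m'b\ln N}{\sigma^2},\qquad \frac{2Np}\ell.$$
Since $t/a^2=t^2p/(\delta\ell\lambda_t)$, conditions (9) and (12) bound these by $4t/a^2$, $15t/a^2$ and $2t/a^2$. ∎

**Proposition 4.** *There is an absolute constant $c_0\in(0,1]$ such that, under (9) and (12), every $b$-bit scheme has risk at least $c_0\lambda_t$ for some parameters with $\|f\|_K\le1$.*

**Proof.** By Proposition 3 and Markov's inequality, we can fix $\omega$ such that
$$\|\omega\|^2\le4P\sigma^2,\qquad \sum_kE\|\mathbf s_k\|^2\le252\,t/a^2.$$
From now on, only $\eta$ and $\gamma$ follow the prior.

Draw a fresh visit $(i,u)$ to a uniformly chosen cell. Put $g=u-c_i$ and $F=\langle g,\eta\rangle$, so that $|F|\le2ta$. Let $\hat F$ be $\sqrt\ell\,\hat f(x(i,u))-\omega_i$, clipped to $[-2ta,2ta]$. For each $(\eta,\gamma)$, the risk is at least
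$$(p/\ell)\,E[(\hat F-F)^2\mid\eta,\gamma]. \tag{14}$$

Consider the joint law of the parameters, test point, skeletons, seed and messages. Its score is $\mathbf s_0+\sum_{k\ge1}\mathbf s_k-\sigma^{-2}\omega_ig$. Here $\mathbf s_0$ is the prior score, which satisfies
$$E\|\mathbf s_0\|^2=t\big(\pi^2a^{-2}+\sigma^{-4}\|\omega\|^2\big).$$

Integrate $(\hat F-F)g_j$ by parts along $\partial_j$. There are no boundary terms, since the prior vanishes at $\eta_j=\pm a$ and has Gaussian tails in $\gamma$. We have
$$\partial_j\hat F=0,\qquad \partial_jg_j=\sigma^{-2}\omega_i(1-c_{ij}^2),\qquad \partial_jF=g_j+\eta_j\partial_jg_j.$$
Moreover, $g$ is centered given $(\eta,\gamma,i)$. Summing over $j$ yields
$$E[(\hat F-F)Y]=E\|g\|^2\ge t/2,$$
where
$$Y=\Big\langle g,\sum_{k=0}^m\mathbf s_k\Big\rangle+\sigma^{-2}\omega_i\Big(\sum_j(1-c_{ij}^2)-\|g\|^2\Big).$$
The inequality uses $1-\tanh^2x\ge e^{-x^2}$.

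Given the parameters and $i$, the vector $g$ is independent of the scores and has covariance at most $I$. Given the parameters and the seed, $\mathbf s_1,\dots,\mathbf s_m$ are independent and centered. Therefore
$$EY^2\le2\sum_{k=0}^mE\|\mathbf s_k\|^2+128\,t^2\sigma^{-2}\le700\,t/a^2,$$
using $P\le t$ and $\sigma^2\ge ta^2$. By Cauchy–Schwarz,
$$E(\hat F-F)^2\ge ta^2/2800. \tag{15}$$

It remains to discard the parameters with $\|f\|_K>1$. Put $V=\|c\eta\|^2/(P\sigma^2)$. By (10), $\|f\|_K^2\le18\delta+4\delta V$. Given $\eta$, the variables $\langle c_i,\eta\rangle$ are independent, with second moment at most $\|\eta\|^2$ and fourth moment at most $3\|\eta\|^4$. Hence
$$E[V\mid\eta]\le1,\qquad \operatorname{Var}(V\mid\eta)\le\frac3P\Big(\frac{\lambda_t}\Lambda\Big)^2\le\frac3t.$$
The event $\|f\|_K>1$ requires $V>1+1/(8\delta)$. By Chebyshev's inequality, its probability is at most $192\delta^2/t$.

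Since $|\hat F-F|\le4ta$, this event contributes at most $3072\delta^2ta^2$ to (15). For small $\delta$, that is at most half of the right side. Some admissible $(\eta,\gamma)$ therefore makes (14) at least $\delta\lambda_t/5600$. ∎

## V. Proofs

**Proof of Theorem 1.** The loss is at most 4. We may therefore assume that $N$ is large and $\lambda\le1$, and discard events of probability $O(1/N)$. Work on the events of Lemma 3, Proposition 1 and Lemma 4.

By (1),
$$\Sigma_\lambda^{1/2}T^{-1}(\hat T-T)=\Big(\sum G_kz_{k,l}z_{k,l}^\top\Big)\Big(\sum z_{k,l}z_{k,l}^\top\Big)^{-1}.$$
Before rounding, Proposition 2 and Lemma 4 bound its norm by $\sqrt\lambda/4$. In the averaging version the left side is zero.

Outside an event of probability $O(1/N)$, all $|y_i|$ and $\|z_{k,l}\|$ are at most $N^2$. Then every transmitted number, as well as $\|\Sigma_\lambda^{1/2}T^{-1}\|$, is bounded by a fixed power of $N$. Thus $O(\ln N)$ bits per number ensure that the rounded quantities $\tilde T,\tilde v$ satisfy
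$$\|\Sigma_\lambda^{1/2}T^{-1}(\tilde T-T)\|\le\sqrt\lambda/2,\qquad \|T^{-1}(\tilde v-\bar v)\|_{\Sigma_\lambda}\le1/N.$$
In particular, $\|T^{-1}(\tilde T-T)\|\le1/2$, so $\tilde T$ is invertible.

For $\hat w=\tilde T^{-1}\tilde v$, we have $T(\hat w-w^\circ)=\tilde v-\bar v-(\tilde T-T)\hat w$. Hence
$$\|\hat w-w^\circ\|_{\Sigma_\lambda}\le\frac1N+\frac12\|\hat w-w^*\|_{\Sigma_\lambda}+\frac{\sqrt\lambda}2\|w^*\|.$$
The triangle inequality and Proposition 1(b) give
$$\|\hat w-w^*\|_{\Sigma_\lambda}\le2\sqrt2\,\|w^\circ-w^*\|_S+\sqrt\lambda\|w^*\|+2/N.$$
Also $\|\hat f-f_\rho\|_\rho\le\|\hat w-w^*\|_{\Sigma_\lambda}+\|e\|_\rho$. By (8), Assumption 1 and Lemma 3, the risk is at most
$$C(\lambda+t^{-1/s}+t/N)\le C\lambda.$$
This proves the three risk bounds.

To count bits, note that each vector takes $O(d_N\ln N)$ bits and that $t/\lambda\le2N$. Averaging sends one vector. Calibration has $q\le C(1+n\mu_0)\le C\tau\ln^2N$. For deflation, $t/m\le2d_n$ and $n\Lambda\le Ch$, so $O(h)$ vectors are sent. ∎

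**Proof of Theorem 2.** Set $t=\lfloor(c_0/2\Gamma)^sd_N\rfloor$. Both assertions are trivial if $\Gamma^C\ge d_N^2$. Otherwise, for sufficiently large $C$, we have $t\ge1$ and
$$1\le\frac{d_N}t\le B=\Big(\frac{d_N}t\Big)^{1+1/s}\le\Gamma^{C'}\le d_N^{1/4},$$
where $C'$ depends only on $s$. In particular, $t\ge\max\{B,\sqrt\tau\}$. Moreover,
$$c_0\lambda_t\ge2\Gamma N^{-1/(1+s)}. \tag{16}$$

*The first assertion.* This is the standard argument of [18]. Take i.i.d. inputs $\sqrt{\lambda_t}\,u$ with $u$ uniform on $\{\pm1\}^t$, standard Gaussian noise, and target $\langle u,\eta\rangle$. Give $\eta$ the prior above with $ta^2=\lambda_t$. Assumptions 1–5 hold.

A machine's score is $G^\top\xi$, where $G$ is its sign matrix and $\xi$ its noise vector. Conditioning on $\xi$, Lemma 5 bounds the second moment of the message score by $2nb$. Project $\hat f$ onto the linear functions. Van Trees' inequality bounds the Bayes risk below by $t^2$ divided by the total trace of Fisher information, and hence by
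$$\frac{t^2}{\pi^2t^2/\lambda_t+2Nb}.$$
By (16), this is at most $c_0\lambda_t/2$, and $c_0\le1/\pi^2$. It follows that $b\ge t^2/(N\lambda_t)=t/B\ge d_N/B^2$.

*The second assertion.* Since $\tau\le d_N$, for large $C$ the hypothesis gives $m\tau\ge4B^4d_N$ and $m\ge4B^4$. By (16) and Proposition 4, condition (12) must fail for every choice satisfying (9) and $h\ell\le\tau$. We use two choices.

First take
$$h=1,\qquad \ell=\lfloor\min\{\tau,d_n,t\}\rfloor,\qquad p=\max\Big\{t\lambda_t,\frac{\ell^2}{Bn}\Big\},\qquad P=\Big\lceil\frac{Bnp}\ell\Big\rceil. \tag{17}$$
We have $p\le1$ because $d_n^2\le n$. Since $md_n\ge\sqrt m\,d_N$, we also have $m\ell\ge B^2t$. Therefore
$$P=\big\lceil\max\{B^2t^2/(m\ell),\ \ell\}\big\rceil\in[\ell,t],$$
and (9) holds.

If $p=t\lambda_t$, then $\Lambda=p/P$ and $n\Lambda\ge\ell/(2B)$. Otherwise $P=\ell\le d_n$, so $nP^{-1/s}\ge\ell$, and the same bound holds. Failure of (12) gives
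$$b\ln N>\frac{t^2\Lambda}{m\lambda_t}=\frac{tn\Lambda}B\ge\frac{t\ell}{2B^2}\ge\frac{d_N\min\{\tau,d_n\}}{4B^4}. \tag{18}$$
This proves (3) when $\sqrt\tau\le2Bd_n$.

When $\sqrt\tau>2Bd_n$, take
$$h=\ell=P=\lfloor\sqrt\tau\rfloor,\qquad p=t\lambda_t.$$
Then $P\ell\ge B^2d_n^2\ge B^2t^2/m=Bnp$, and (9) holds. Here $\Lambda=p/\ell$ and $m'\le Np/\ell^2$. Failure of (12) gives
$$b\ln N>\frac{t\ell}B\ge\frac{d_N\sqrt\tau}{2B^2}.$$
This proves (3) in the remaining case. ∎

**Proof of Corollary 1.** If $\beta_1+\beta_2\le\beta_0$, then $\tau/n\le N^{-1/(1+s)+o(1)}$, and Theorem 1(i) applies. Otherwise use the cheaper of (ii) and (iii). Theorem 2 with $\Gamma=N^{o(1)}$ gives both lower bounds. ∎

**Proof of Corollary 2.** Choose $t$ as in the proof of Theorem 2, and use (17) with
$$\ell=\big\lfloor\min\{(t\lambda_t)^{-1/\gamma_1},\ n^{1/(2+\gamma_1)},\ d_n,\ t\}\big\rfloor.$$
Then $p\ell^{\gamma_1}\le1$. Past and future share at most one segment. Replacing its future part by an independent copy changes the sequence with probability at most $2p$. Hence
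$$\alpha_j\le2p\,\mathbf 1\{j<\ell\}\le2j^{-\gamma_1}.$$
The hypothesis on $m$ gives $m\ell\ge B^2t$. As in (18), it follows that $b\ln N\ge t\ell/(2B^2)$. Finally, $t\ge d_N/B$ and $(t\lambda_t)^{-1}\ge B^{-1}N^{(1-s)/(1+s)}$. ∎

## Appendix: Proofs of Lemmas 2–5

**Proof of Lemma 2.** Split the indices into residue classes modulo $j$. Fix a class and relabel its terms $1,\dots,n''$, where $n''\ge5000L\ln N$. Fix a sign, put $Z_i=\pm(X_i-EX_i)$, and let $W_i=Z_1+\dots+Z_i$.

Take $\theta=192\ln N/n''\le1/(16L)$. Since $\|Z_i\|\le L$ and $EZ_i^2\preceq LI$, we have $Ee^{\theta Z_i}\preceq(1+\theta^2L)I$.

Let $H=N^{24}$ and $U_i=\min\{\operatorname{Tr}e^{\theta W_i},H\}$. The Golden–Thompson inequality $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ gives
$$U_i\le H\mathbf 1\{U_{i-1}=H\}+\big\langle e^{\theta W_{i-1}}\mathbf 1\{U_{i-1}<H\},\ e^{\theta Z_i}\big\rangle_F.$$
The two factors have Frobenius norms at most $H$ and $e\sqrt N$. By Lemma 1,
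$$EU_i\le(1+\theta^2L)EU_{i-1}+41HN^{-29.5}.$$
Since $\theta^2Ln''\le12\ln N$, iteration gives $EU_{n''}\le2N^{13}$.

If the largest eigenvalue of $W_{n''}$ exceeds $n''/8$, then $U_{n''}=H$. This has probability at most $2N^{-11}$. A union bound over signs and classes completes the proof. ∎

**Proof of Lemma 3.** Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $L_K$, and put $u=(2C_0/h)^{1/s}$. Since $\mathcal N(u)\le h/2$, we have $\kappa_h\le u$. Consequently,
$$\sum_{i>h}\kappa_i\le2u\,\mathcal N(u)\le hu. \tag{19}$$

Choose an orthonormal eigenbasis $(\varphi_i)$ of $L_K$ in $\mathcal H_K$. We may write $\zeta_j=\sum_i\Omega_{ji}\varphi_i$ with independent standard Gaussian $\Omega_{ji}$.

For the first assertion, take $h=\lfloor t/2\rfloor$, using all basis elements if there are fewer than $h$. Let $\Omega$ consist of the first $h$ columns, and let $\mathbf f$ be the first $h$ coefficients of $f_\rho$. Put
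$$w^*=\sqrt t\,\Omega(\Omega^\top\Omega)^{-1}\mathbf f.$$
The identity $E(\Omega^\top\Omega)^{-1}=I/(t-h-1)$ gives $E\|w^*\|^2\le4$.

The function $\langle w^*,\phi^\circ\rangle$ reproduces the first $h$ coefficients of $f_\rho$, and the remaining columns are independent of $w^*$. Thus
$$E\|f_\rho-\langle w^*,\phi^\circ\rangle\|_\rho^2\le\kappa_{h+1}+\frac4t\sum_{i>h}\kappa_i\le Ct^{-1/s}.$$
Since $|f_\rho|\le1$, replacing $\phi^\circ$ by $\phi$ adds at most $\mathbb P(\chi_t^2>2t)\le e^{-t/8}$.

For general $h$, note that $\Sigma\preceq\int\phi^\circ\phi^{\circ\top}d\rho_X$. Project away the span of the first $h$ Gaussian columns. This bounds the eigenvalue tail of $\Sigma$ by $\sum_{i>h}\kappa_i\chi_{t,i}^2/t$. By Jensen's inequality, the Chernoff bound for $\chi_t^2/t$ also holds for convex combinations of such variables. Now (19) gives the second assertion. ∎

**Proof of Lemma 4.** Put $J=mq$ and fix unit vectors $w,w'$. The variables $\langle G_k^\top w,z_{k,l}\rangle\langle w',z_{k,l}\rangle$ are independent, and their means sum to zero. Their centered subexponential norms are at most an absolute constant times $\|G_k^\top w\|$. We have
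$$\sum_{k,l}\|G_k^\top w\|^2\le2J\Lambda,\qquad \max_k\|G_k^\top w\|\le5\Lambda/\sqrt\lambda.$$

Bernstein's inequality [21, Theorem 2.8.1] bounds the tail at $x$ of a centered independent sum, with subexponential norms $K_i$, by $2\exp(-c\min\{x^2/\sum K_i^2,\ x/\max K_i\})$. Our sum therefore exceeds $J\sqrt\lambda/16$ in absolute value with probability at most $2e^{-c'J\lambda/\Lambda}$.

A union bound over two $1/4$-nets of the sphere, each of size at most $9^t$, gives the first bound. The same argument applied to $zz^\top-I$ gives the second when $J\ge C_4t$. ∎

**Proof of Lemma 5.** Hoeffding's lemma gives $Ee^{\langle X,G\rangle_F}\le e^{\|X\|_F^2/2}$ for every fixed $X$. For an event $\mathcal E$ of positive probability, take $X=E[G\mid\mathcal E]$. Jensen's inequality yields
$$e^{\|X\|_F^2}\le e^{\|X\|_F^2/2}/\mathbb P(\mathcal E).$$
Hence $\|X\|_F^2\le2\ln(1/\mathbb P(\mathcal E))$. Average over the values of $M$, whose entropy is at most $b\ln2$. ∎
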